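# On the Optimality of Goodness-of-Fit Tests Based on Integral Probability Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balasubramanian, Li and Yuan showed that the goodness-of-fit test based on the maximum mean discrepancy is suboptimal, and repaired it with a metric that changes with the sample size. We determine how much of this repair can be achieved by choosing a better metric once and for all. Our main result is a finite-sample lower bound for the type II error of every test based on an integral probability metric, with no entropy or Hilbert space assumption. It gives a sharp trade-off between the detection boundary and the gap between the critical value and the null median. As a consequence, no Donsker class detects alternatives at the rate of nonparametric estimation, while every slower rate is attainable. For fixed kernels, the attainable rates are characterized by an integral test. For general root-$n$ consistent metrics, the best boundary jumps from the estimation rate to the minimax testing rate when the standardized null median crosses the normal quantile $z_{1-\alpha/2}$.

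## 1 Introduction

A common way to test whether independent observations $X_1,\dots,X_n\sim P$ come from a given distribution $P_0$ is to reject when the empirical distribution $\hat P_n$ is far from $P_0$. The distance is very often an *integral probability metric* (IPM),
$$
\gamma_{\mathcal G}(P,Q)=\sup_{g\in\mathcal G}\Big|\int g\,d(P-Q)\Big| .
$$
Examples include the Kolmogorov–Smirnov, Cramér–von Mises and energy distances, the maximum mean discrepancy (MMD), and the 1-Wasserstein distance with its sliced and smoothed variants. In choosing $\mathcal G$, it is usually counted as a virtue that $\gamma_{\mathcal G}(\hat P_n,P_0)$ converges at the rate $n^{-1/2}$ and has a limiting null distribution. We show that these properties have a definite cost in power.

We work in the framework of Balasubramanian, Li and Yuan (2017), hereafter BLY. Let $K$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H(K)$ and eigenvalues $\lambda_k\asymp k^{-2s}$ in $L_2(P_0)$. For $\theta>0$, let $\mathcal F(\theta;M)$ consist of the functions $u$ such that, for every $R>0$, some $f_R\in\mathcal H(K)$ satisfies
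$$
\|f_R\|_K\le R,\qquad \|u-f_R\|_{L_2(P_0)}\le MR^{-1/\theta}.
$$
Let $\mathcal F(0;M)$ be the ball of radius $M$ in $\mathcal H(K)$. The alternatives are
$$
\mathcal P(\Delta,\theta)=\{P:\ dP/dP_0-1\in\mathcal F(\theta;M),\ \chi^2(P,P_0)\ge\Delta\}.
$$
For $\theta=0$, BLY proved that the MMD test with kernel $K$ has detection boundary $n^{-1/2}$. For $\theta<2s-1$, they proved that the minimax boundary is
$$
r_n=n^{-\frac{4s}{4s+\theta+1}},
$$
and attained it with a *moderated* MMD, an IPM whose function class grows with $n$.

This leaves open whether the dependence on $n$ is needed, or whether the unit ball of $\mathcal H(K)$ was merely a poor choice of $\mathcal G$. The answer involves a third rate,
$$
e_n=n^{-\frac{2s}{2s+\theta+1}},
$$
which is the usual rate for *estimating* $dP/dP_0$ in squared $L_2$ loss. Our findings are as follows.

| Metrics allowed | Best detection boundary |
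|---|---|
| MMD with any fixed kernel | $(L_n/n)^{\frac{2s}{2s+\theta+1}}$ is attainable iff $\sum_n 1/(nL_n)<\infty$ |
| Any fixed Donsker class | $\Delta_n$ is attainable iff $\Delta_n/e_n\to\infty$ |
| Fixed root-$n$ IPMs, standardized null median below $z_{1-\alpha/2}$ | $e_n$ |
| Fixed root-$n$ IPMs, any larger bound on that median | $r_n$ |
| All IPMs, possibly varying with $n$, used with margin $w_n\le 1$ | $\max\{(w_n/n)^{\frac{2s}{2s+\theta+1}},\,r_n\}$ |

The *margin* is the gap between the critical value and the null median, relative to the size of the statistic. The last row is our main result, and its boundary is attained by the moderated MMD. No IPM therefore improves on the rate of the BLY construction at any margin.

Earlier suboptimality results concern particular statistics. Hagrass, Sriperumbudur and Li (2024a,b) extended the BLY bound for the MMD to other smoothness levels and to two samples. Hagrass, Sriperumbudur and Balasubramanian (2024) treated the kernel Stein discrepancy. In these works the statistic is a quadratic form, and the same kernel defines the test and the alternatives. Ermakov (2021) described the alternatives detected by several classical tests. Li and Yuan (2019) obtained optimal tests from Gaussian kernels whose bandwidth shrinks with $n$.

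Two other lines of work are related in spirit. Janssen (2000) showed that any test has appreciable local power in only finitely many directions. That result applies to minimax tests too, so it does not separate $e_n$ from $r_n$. Liang (2019) showed that estimating certain IPMs is nearly as hard as estimating the distribution in them. His bound holds for all procedures, whereas ours holds in a regime where good tests exist.

A general IPM has no spectral expansion, so our proof uses only convexity. Its main ingredient, Lemma 3, shows that a random-sign series in the first $D$ eigenfunctions is dominated in the convex order by a Poissonized empirical process, up to an exponentially small error.

Section 2 gives the general lower bound and shows that it is sharp. Section 3 treats fixed metrics, and Section 4 treats adaptation. The theorems are proved in Section 5 and the lemmas in the Appendix.

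## 2 Operating characteristics of IPM based tests

### 2.1 Background and notation

We keep the assumptions of BLY. The kernel is $K(x,x')=\sum_k\lambda_k\varphi_k(x)\varphi_k(x')$, with decreasing eigenvalues $\lambda_k\asymp k^{-2s}$. The $\varphi_k$ are orthonormal in $L_2(P_0)$, have mean zero, and satisfy $\sup_k\|\varphi_k\|_\infty\le B$. We fix $M$ and assume $0\le\theta<2s-1$, the range of the lower bounds in BLY. Equivalently,
$$
\tau:=\frac{s}{\theta+1}>\frac12 .
$$
We write $\|\cdot\|_2$ for the norm of $L_2(P_0)$. The type II error of a test $T$ is
$$
\beta(T;\Delta,\theta)=\sup_{P\in\mathcal P(\Delta,\theta)}\mathbb E_P(1-T),
$$
with $\sup\emptyset=0$.

Classes $\mathcal G\subset L_2(P_0)$ are taken to be countable, or replaceable by a countable subclass, as the unit ball of a separable RKHS is. We do not require $\gamma_{\mathcal G}$ to separate all distributions. Write
$$
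\hat\gamma=\gamma_{\mathcal G}(\hat P_n,P_0),\qquad \sigma^2=\sup_{g\in\mathcal G}\operatorname{Var}_{P_0}g(X),\qquad \rho_n=\mathbb E_{P_0}\hat\gamma+\sigma/\sqrt n ,
$$
and assume $\sigma>0$. The number $\rho_n$ measures the size of the statistic under the null hypothesis, and $\rho_n\le2(\mathbb E_{P_0}\hat\gamma^2)^{1/2}$.

Let $q_{n,\alpha}=\inf\{q:P_0(\hat\gamma>q)\le\alpha\}$. Then $T_{\mathcal G,\alpha}=\mathbf 1\{\hat\gamma>q_{n,\alpha}\}$ is the exactly calibrated $\alpha$-level test, and $q_{n,1/2}$ is the null median. The *margin* of a test $\mathbf 1\{\hat\gamma>q\}$ is $(q-q_{n,1/2})/\rho_n$.

### 2.2 Power analysis for IPM based tests

**Theorem 1.** *There is a constant $C$, depending only on $(\lambda_k)$, $B$, $\theta$ and $M$, with the following property. For every $n$, every class $\mathcal G$ with $\rho_n<\infty$, and all $q\in\mathbb R$, $\Delta>0$ and $0<w\le1$,*
$$
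\beta\big(\mathbf 1\{\hat\gamma>q\};\Delta,\theta\big)\ \ge\ P_0(\hat\gamma\le q-w\rho_n)-\frac Cw\Big(n\Delta^{\frac{2s+\theta+1}{2s}}+n^{-1/3}\Big).
$$

Since $C$ does not depend on $\mathcal G$, the class may change with $n$. The quantity $n\Delta^{(2s+\theta+1)/(2s)}$ equals one at $\Delta=e_n$. A test that is consistent at some $\Delta_n=o(e_n)$ must therefore satisfy $P_0(\hat\gamma\le q-w\rho_n)\to0$ for every $w>0$. On the scale $\rho_n$, its critical value has to sit at the bottom of the null distribution.

### 2.3 Optimality of the moderated MMD

The moderated MMD of BLY is
$$
\eta_\varrho(P,P_0)=\Big(\sum_{k\ge1}\frac{\lambda_k}{\lambda_k+\varrho^2}[\mathbb E_P\varphi_k(X)]^2\Big)^{1/2}.
$$
It is the IPM over $\{f:\|f\|_2^2+\varrho^2\|f\|_K^2\le1\}$. Put $w_n^*=n^{-(\theta+1)/(4s+\theta+1)}$, so that $(w_n^*/n)^{2s/(2s+\theta+1)}=r_n$.

**Theorem 2.** *Let $w_n^*\le w_n\le1$ and $b_n=(w_n/n)^{\frac{2s}{2s+\theta+1}}$.*

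*(i) There is $c>0$ such that every sequence of IPM based tests $T_n$ with margins at least $w_n$ satisfies*
$$\liminf_{n\to\infty}\beta(T_n;cb_n,\theta)\ge1/4 .$$

*(ii) For every $\alpha\in(0,1)$, there are $\varrho_n$ and $q_n$ such that $T_n=\mathbf 1\{\eta_{\varrho_n}(\hat P_n,P_0)>q_n\}$ has level $\alpha$ and margin at least $w_n$, and $\beta(T_n;\Delta_n,\theta)\to0$ whenever $\Delta_n/b_n\to\infty$.*

In particular, every minimax optimal IPM based test has margin $O(w_n^*)$. Raising its critical value by any fixed multiple of $\rho_n$ degrades its boundary to $e_n$ or worse.

## 3 Optimal tests based on a fixed metric

We now hold $\mathcal G$ fixed as $n$ grows. Call a positive sequence $L_n$ *regular* if $L_n$ is nondecreasing and $L_nn^{-1/4}$ is nonincreasing. Every positive sequence $\ell_n\to\infty$ has a regular minorant tending to infinity, namely $\min_{k\le n}\{(n/k)^{1/4}\inf_{j\ge k}\ell_j\}$.

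### 3.1 Donsker classes and fixed kernels

**Theorem 3.** *(i) If $\mathcal G$ is $P_0$-Donsker, then for all $\alpha\in(0,1)$ and $C>0$,*
$$\liminf_{n\to\infty}\beta(T_{\mathcal G,\alpha};Ce_n,\theta)\ge1-\alpha .$$

*(ii) If $\Delta_n/e_n\to\infty$, there is a uniformly bounded $P_0$-Donsker class with $\beta(T_{\mathcal G,\alpha};\Delta_n,\theta)\to0$ for every $\alpha\in(0,1)$.*

Thus at the separation $Ce_n$, which is polynomially larger than $r_n$, the worst-case power of a Donsker test is asymptotically at most its level. Kernel metrics lose a further logarithmic factor.

**Theorem 4.** *Let $\Delta_n=(L_n/n)^{\frac{2s}{2s+\theta+1}}$ with $L_n$ regular, and let $\alpha\in(0,1)$.*

*(i) Suppose $\sum_n1/(nL_n)=\infty$. Let $G$ be any measurable kernel with separable RKHS and $\mathbb E_{P_0}G(X,X)<\infty$, and let $\mathcal G$ be the unit ball of $\mathcal H(G)$. Then*
$$\limsup_{n\to\infty}\beta(T_{\mathcal G,\alpha};\Delta_n,\theta)\ge1-\alpha .$$

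*(ii) Suppose $\sum_n1/(nL_n)<\infty$. Then some bounded kernel $G$ gives $\beta(T_{\mathcal G,\alpha};\Delta_n,\theta)\to0$.*

For example, take $s=1$ and $\theta=0$. Changing the kernel improves the BLY rate $n^{-1/2}$ to $(n^{-1}\log^{1+\epsilon}n)^{2/3}$ for any $\epsilon>0$, but not for $\epsilon=0$. The minimax rate is $n^{-4/5}$.

### 3.2 A sharp threshold for root-$n$ consistent metrics

Call $\mathcal G$ *root-$n$* if $\sqrt n\,\mathbb E_{P_0}\hat\gamma$ is bounded. This is weaker than the Donsker property. For such a class, define the standardized null median
$$
\kappa(\mathcal G)=\limsup_{n\to\infty}\sqrt n\,q_{n,1/2}/\sigma<\infty .
$$

**Theorem 5.** *Let $0<\alpha\le1/2$.*

*(i) If $\mathcal G$ is root-$n$ and $\kappa(\mathcal G)<z_{1-\alpha/2}$, then $\liminf_n\beta(T_{\mathcal G,\alpha};ce_n,\theta)\ge1/4$ for some $c>0$.*

*(ii) Let $P_0$ be nonatomic and $\kappa>z_{1-\alpha/2}$. There is a uniformly bounded root-$n$ class with $\kappa(\mathcal G)\le\kappa$ such that $\beta(T_{\mathcal G,\alpha};\Delta_n,\theta)\to0$ whenever $\Delta_n/r_n\to\infty$.*

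By part (i), every root-$n$ IPM is limited to the estimation rate at all sufficiently small levels. By part (ii), the threshold on the level is exact.

## 4 Adaptation

The root-$n$ hypothesis cannot be relaxed. With any slower rate of convergence, a single metric can match the power of an arbitrary sequence of symmetric tests, at all levels at once.

**Theorem 6.** *Let $P_0$ be nonatomic and let $0<\omega_n\to\infty$. Let $T_n$ be permutation invariant $\{0,1\}$-valued tests with $\mathbb E_{P_0}T_n\to0$. There is a fixed uniformly bounded class $\mathcal G$ with $\mathbb E_{P_0}\hat\gamma=O(\omega_n/\sqrt n)$ such that, for all $\alpha\in(0,1)$ and $A<\infty$,*
$$
\sup_{P:\ \chi^2(P,P_0)\le A}P(T_n=1,\ T_{\mathcal G,\alpha}=0)\to0 .
$$

Theorem 5 of BLY provides such tests $T_n$, consistent at separation $c_1(n^{-1}\sqrt{\log\log n})^{4s/(4s+\theta+1)}$ without knowledge of $\theta$. Their Theorem 6 shows that this rate is optimal over intervals of $\theta$. Since $\mathcal F(\theta;M)$ is bounded in $L_2(P_0)$, one fixed IPM attains the optimal adaptive boundary.

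The classes in Theorems 5(ii) and 6 are artificial: they read the sample size off the atoms of $\hat P_n$. Their purpose is to show where the lower bounds stop. Those bounds also do not cover classes chosen from the data, or the range $\theta\ge2s-1$.

## 5 Proofs

Subtracting constants, we assume $\int g\,dP_0=0$ for all $g\in\mathcal G$. We identify a signed measure $\mu$ with the vector $(\int g\,d\mu)_{g\in\mathcal G}$, and a function $v$ with the measure $v\,dP_0$. Let $\|\cdot\|$ be the supremum norm of such vectors. Then $P_0$ is the zero vector, and
$$
\hat\gamma=\|\hat P_n\|,\qquad \|v\|\le\sigma\|v\|_2\le\sqrt n\,\rho_n\|v\|_2. \tag{1}
$$

For finite $\mathcal G$, write $U\preceq V$ if $\mathbb Ef(U)\le\mathbb Ef(V)$ for every convex Lipschitz $f$. By Jensen's inequality, this holds when $U$ is a conditional expectation of $V$. The relation is preserved by adding an independent vector to both sides.

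Let $N_t$ be a Poisson process with intensity $tP_0$. For $0<t\le t'$,
$$
N_t\preceq N_{t'}\preceq(t'/t)N_t. \tag{2}
$$
The first relation holds because the increment is independent and has mean zero. For the second, obtain $N_t$ by thinning $N_{t'}$, so that $\mathbb E(N_t\mid N_{t'})=(t/t')N_{t'}$.

Finally, for integrable random variables $S,S'$ and $t>0$,
$$
\Pr(S>q)\le\Pr(S'>q-t)+\frac2t\sup_x\big|\mathbb E(S-x)_+-\mathbb E(S'-x)_+\big|. \tag{3}
$$
Indeed, $\{(y-q+t)_+-(y-q)_+\}/t$ lies between $\mathbf 1\{y>q\}$ and $\mathbf 1\{y>q-t\}$.

### Proof of Theorem 1

We use three lemmas. The first describes the alternatives.

**Lemma 1.** *There are $c_0,C_0>0$ such that, for all $D\ge1$:*

*(a) if $u\in\operatorname{span}\{\varphi_1,\dots,\varphi_D\}$ and $\|u\|_2^2\le c_0D^{-2\tau}$, then $u\in\mathcal F(\theta;M)$;*

*(b) every $u=\sum_ka_k\varphi_k\in\mathcal F(\theta;M)$ satisfies $\sum_{k>D}a_k^2\le C_0D^{-2\tau}$ and $\|u\|_\infty\le C_0$.*

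The second shows that a small change of the sampling distribution acts on convex functionals like a translation.

**Lemma 2.** *Let $\mathcal G$ be finite and $n\ge100$. Let $P$ be a distribution with $dP/dP_0=1+u$ and $\|u\|_\infty\le\epsilon\le1/2$. Then $\mathbb E\|N_n\|\le2n\rho_n$, and for every convex 1-Lipschitz $f$,*
$$
\big|\mathbb E_Pf(n\hat P_n)-\mathbb Ef(N_n+nu)\big|\le C(\epsilon+n^{-1/2})(n\rho_n+\|nu\|),
$$
*where $C$ is universal.*

The third shows that a random translation has no more effect than adding observations from $P_0$.

**Lemma 3.** *Let $\mathcal G$ be finite, $m\ge B^2D$ and $0\le t\le\sqrt m/40$. Let $\xi_1,\dots,\xi_D$ be independent uniform signs. For every convex 1-Lipschitz $F$,*
$$
\mathbb EF\Big(t\sum_{k\le D}\xi_k\varphi_k\Big)\le\mathbb EF(N_m)+C\sigma mD\exp\Big(-\frac{cm}{B^2D}\Big),
$$
*where $c,C>0$ are universal.*

**Reductions.** Put $\delta=n\Delta^{1+1/(2\tau)}$. Since $\beta$ is nonincreasing in $\Delta$, we may increase $\Delta$ so that $\delta\ge n^{-1/3}$. It then suffices to prove the bound with error term $C\delta/w$. By enlarging $C$, we may also assume that $n$ exceeds a large constant and that $\delta$ is below a small constant.

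**The alternatives.** We use the random-sign family of Ingster (1987), as BLY do. Let
$$
D=\lfloor(c_0/\Delta)^{1/(2\tau)}\rfloor,\qquad a=\sqrt{\Delta/D},\qquad u_\xi=a\sum_{k\le D}\xi_k\varphi_k,\qquad m=1600n^2a^2 .
$$
Then $m\asymp n\delta$, so we may assume $m\le n$. Since $\tau>1/2$ and $\Delta\le e_n$, we have $\|u_\xi\|_\infty\le B\sqrt{\Delta D}\le1$ for large $n$. By Lemma 1(a), $P_\xi=(1+u_\xi)P_0$ belongs to $\mathcal P(\Delta,\theta)$. Moreover,
$$
\frac{\delta^2}{\Delta}\asymp\frac mD\asymp\big(n^{2\tau}\delta^{2\tau+2}\big)^{\frac1{2\tau+1}}\ge n^{\frac{4\tau-2}{3(2\tau+1)}}, \tag{4}
$$
and the last exponent is positive.

Let $\bar u_\xi$ be obtained by clipping $u_\xi$ to $[-\delta,\delta]$ and subtracting the $P_0$-mean. Put $\bar P_\xi=(1+\bar u_\xi)P_0$. Then $\|\bar u_\xi\|_\infty\le2\delta$. Hoeffding's inequality at each point $x$, together with (4), gives
$$
\mathbb E_\xi\|u_\xi-\bar u_\xi\|_2^2\le\mathbb E_\xi P_0(|u_\xi|>\delta)\le2e^{-\delta^2/(2B^2\Delta)}\le n^{-4}. \tag{5}
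$$

**Comparison of convex functionals.** Suppose first that $\mathcal G$ is finite. Let $f$ be convex and 1-Lipschitz, and put $F(y)=\mathbb Ef(N_n+y)$, which has the same two properties.

We apply Lemma 3 with $t=na$. By (1) and (4), its error term is at most $\delta n\rho_n$. Jensen's inequality, Lemma 3 and (2) give
$$
F(0)\le\mathbb E_\xi F(nu_\xi)\le\mathbb Ef(N_{n+m})+\delta n\rho_n\le\mathbb Ef\big((1+m/n)N_n\big)+\delta n\rho_n\le F(0)+C\delta n\rho_n .
$$
Applying Lemma 3 to the norm itself gives $\mathbb E_\xi\|nu_\xi\|\le3n\rho_n$. By (1) and (5), replacing $u_\xi$ by $\bar u_\xi$ changes these expectations by at most $\delta n\rho_n$.

Now apply Lemma 2 to each $\bar P_\xi$ and to $P_0$. Since $n^{-1/2}\le\delta$,
$$
\big|\mathbb E_\xi\mathbb E_{\bar P_\xi}f(n\hat P_n)-\mathbb E_{P_0}f(n\hat P_n)\big|\le C\delta n\rho_n .
$$
The choice $f(y)=(\|y\|-nx)_+$ yields
$$
\sup_x\big|\mathbb E_\xi\mathbb E_{\bar P_\xi}(\hat\gamma-x)_+-\mathbb E_{P_0}(\hat\gamma-x)_+\big|\le C\delta\rho_n. \tag{6}
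$$
The alternatives do not depend on $\mathcal G$, and $\rho_n$ is monotone in $\mathcal G$. Hence (6) extends to countable classes by monotone convergence.

**Conclusion.** By (5), the total variation distance between $P_\xi^{\otimes n}$ and $\bar P_\xi^{\otimes n}$ is at most $1/n$ on average over $\xi$. Combining (6) with (3) for $t=w\rho_n$,
$$
\mathbb E_\xi P_\xi(\hat\gamma>q)\le P_0(\hat\gamma>q-w\rho_n)+C\delta/w+1/n .
$$
Some $P_\xi$ has power at most this average, which proves the theorem. ∎

### Proof of Theorem 2

**Part (i).** A margin of at least $w_n$ implies $P_0(\hat\gamma\le q-w_n\rho_n)\ge1/2$. Also $n^{-1/3}=o(w_n^*)$, because $w_n^*=n^{-1/(4\tau+1)}$ and $\tau>1/2$. Theorem 1 gives
$$\beta(T_n;cb_n,\theta)\ge1/2-Cc^{1+1/(2\tau)}-o(1),$$
and it remains to take $c$ small.

**Part (ii).** We adapt the moment calculation of BLY, keeping the diagonal term that their test removes. Let $D=\lceil(n/w_n)^{1/(2\tau+1)}\rceil$ and $\varrho_n^2=\lambda_D$. Then
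$$
D^{-2\tau}\asymp w_nD/n\asymp b_n,\qquad w_nD\ge\sqrt D,\qquad D=o(n^{2/3}).
$$
Put $\tilde\lambda_k=\lambda_k/(\lambda_k+\lambda_D)$, $A=\sum_k\tilde\lambda_k\asymp D$ and $\tilde K=\sum_k\tilde\lambda_k\varphi_k\otimes\varphi_k$. The statistic $\hat\gamma=\eta_{\varrho_n}(\hat P_n,P_0)$ satisfies
$$
n\hat\gamma^2=\frac1n\sum_i\tilde K(X_i,X_i)+\frac1n\sum_{i\ne j}\tilde K(X_i,X_j).
$$

Let $dP/dP_0-1=u=\sum_ka_k\varphi_k\in\mathcal F(\theta;M)$. We have $\tilde K(x,x)\le B^2A$, and $\tilde\lambda_k\ge1/2$ for $k\le D$. By Lemma 1(b),
$$
\mathbb E_P\,n\hat\gamma^2\ge A-B^2A\|u\|_2+\frac{n-1}2\big(\|u\|_2^2-C_0D^{-2\tau}\big).
$$
Since $1+u$ is bounded,
$$
\operatorname{Var}_P(n\hat\gamma^2)\le C\Big\{\frac{A^2}n+\mathbb E_P\tilde K^2(X_1,X_2)+n\mathbb E_P\Big(\sum_k\tilde\lambda_ka_k\varphi_k(X_1)\Big)^2\Big\}\le C(D+n\|u\|_2^2).
$$

Under $P_0$ the mean is exactly $A$. By Chebyshev's inequality and $w_nD\ge\sqrt D$, both $q_{n,\alpha}$ and $q_{n,1/2}$ are at most $(1+Lw_n)\sqrt{A/n}$ for a constant $L$. As $\rho_n\le2\sqrt{A/n}$, the choice
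$$q_n=\{1+(L+2)w_n\}\sqrt{A/n}$$
has level $\alpha$ and margin at least $w_n$. It also satisfies $nq_n^2\le A+Cw_nD$.

If $\Delta_n/b_n\to\infty$, then $n\|u\|_2^2/(w_nD)\to\infty$ uniformly over $\mathcal P(\Delta_n,\theta)$. Since $D=o(n^{2/3})$, also $D\|u\|_2=o(n\|u\|_2^2)$. So the mean of $n\hat\gamma^2$ eventually exceeds $nq_n^2$ by $n\|u\|_2^2/4$, while its standard deviation is $o(n\|u\|_2^2)$. Chebyshev's inequality completes the proof. ∎

### Proofs of Theorems 3 and 4

We may write $\Delta_n=D_n^{-2\tau}$, where $D_n=(n/L_n)^{1/(2\tau+1)}$ and $L_n$ is regular. In Theorem 3(i), $L_n$ is constant. In Theorem 3(ii), we pass to a regular minorant with $L_n\to\infty$. The sequence $D_n$ is increasing, and
$$
n\Delta_n/D_n=L_n,\qquad 2^{\frac3{4(2\tau+1)}}\le D_{2n}/D_n\le2. \tag{7}
$$
By condensation, $\sum_n1/(nL_n)$ and $\sum_j1/L_{2^j}$ converge or diverge together.

**Lower bounds.** In both theorems $\mathcal G$ is Donsker. For a kernel, this is the central limit theorem in Hilbert space. Hence $\rho_n=O(n^{-1/2})$ (van der Vaart and Wellner, 1996, Lemma 2.3.11). Also $\sqrt n\hat\gamma$ converges under $P_0$ to $\sup_g|\mathbb Z(g)|$, where $\mathbb Z$ is the isonormal Gaussian process on $L_2(P_0)$.

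The limit is the norm of a tight centered Gaussian element. Its distribution function is positive on $(0,\infty)$ and log-concave (Borell, 1974). There is no atom at zero because $\sigma>0$. The distribution function is therefore continuous.

We claim that it suffices to find $P_n=(1+u_n)P_0\in\mathcal P(\Delta_n,\theta)$ with
$$
\|u_n\|_\infty\to0,\qquad\sqrt n\|u_n\|\to0, \tag{8}
$$
along the full sequence for Theorem 3 and along a subsequence for Theorem 4. Indeed, (8), Lemma 2 and monotone convergence give
$$\sup_x|\mathbb E_{P_n}(\hat\gamma-x)_+-\mathbb E_{P_0}(\hat\gamma-x)_+|=o(n^{-1/2}).$$
By (3), for each $w>0$,
$$
P_n(\hat\gamma>q_{n,\alpha})\le\alpha+P_0\big(q_{n,\alpha}-w/\sqrt n<\hat\gamma\le q_{n,\alpha}\big)+o(1).
$$
Letting $n\to\infty$ and then $w\to0$ proves the claim.

Let $D=\lfloor cD_n\rfloor$ for a small constant $c$, and let $I_n=\{D+1,\dots,2D\}$. Consider
$$
u_\xi=\sqrt{\Delta_n/D}\,\sum_{k\in I_n}\xi_k\varphi_k .
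$$
Then $\|u_\xi\|_\infty\le B\sqrt{\Delta_nD}\to0$. By Lemma 1(a), these functions define members of $\mathcal P(\Delta_n,\theta)$ for large $n$. By (7),
$$
\min_\xi\sqrt n\|u_\xi\|\le C\sqrt{L_n}\ \mathbb E_\xi\Big\|\sum_{k\in I_n}\xi_k\varphi_k\Big\|. \tag{9}
$$

For Theorem 3(i), let $\Pi_n$ be the projection onto the span of $\{\varphi_k:k\in I_n\}$. The expectation in (9) is at most $\sqrt{\pi/2}\,\mathbb E\sup_g|\mathbb Z(\Pi_ng)|$. The process $\mathbb Z(\Pi_n\cdot)$ is a conditional expectation of $\mathbb Z$. So if $\mathcal G_\epsilon$ is a finite $\epsilon$-net of $\mathcal G$ in $L_2(P_0)$,
$$
\mathbb E\sup_{g}|\mathbb Z(\Pi_ng)|\le\sum_{g\in\mathcal G_\epsilon}\|\Pi_ng\|_2+\mathbb E\sup_{\|g-g'\|_2\le\epsilon}|\mathbb Z(g-g')| .
$$
The first term tends to zero as $n\to\infty$. The second tends to zero with $\epsilon$, by the Donsker property. This proves (8).

For Theorem 4(i), the expectation in (9) is at most $\sqrt{v_n}$, where
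$$v_n=\sum_{k\in I_n}\iint G(x,x')\varphi_k(x)\varphi_k(x')\,dP_0(x)\,dP_0(x').$$
By (7), each integer lies in a bounded number of the sets $I_{2^j}$. Hence $\sum_jv_{2^j}\le C\,\mathbb E_{P_0}G(X,X)<\infty$. Since $\sum_j1/L_{2^j}=\infty$, we get $\liminf_jL_{2^j}v_{2^j}=0$. This proves (8) along a subsequence.

**Upper bounds.** Let $d_j=\lceil(2C_0)^{1/(2\tau)}D_{2^{j+1}}\rceil$ and
$$
\Gamma_j(P,Q)=\frac1{d_j}\sum_{k\le d_j}\Big(\int\varphi_k\,d(P-Q)\Big)^2 .
$$
We combine these pieces in two ways.

- For Theorem 4(ii), choose summable $t_j>0$ with $t_jL_{2^j}\to\infty$, and set $\gamma^2=\sum_jt_j\Gamma_j$. Then $\gamma$ is the MMD of a kernel bounded by $B^2\sum_jt_j$.
- For Theorem 3(ii), choose $t_j=L_{2^j}^{-1/2}$, and set $\gamma^2=\sup_jt_j\Gamma_j$. Then $\gamma$ is the IPM over a uniformly bounded union of finite-dimensional balls. This is a weighted multiscale norm in the spirit of Castillo and Nickl (2014).

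Let $2^j\le n<2^{j+1}$ and $P\in\mathcal P(\Delta_n,\theta)$. In both cases, Lemma 1(b) and (7) give
$$
n\gamma^2(P,P_0)\ge\frac{nt_j\Delta_n}{2d_j}\ge ct_jL_{2^j}\to\infty. \tag{10}
$$

Next let $dP/dP_0\le1+C_0$. For any $j$, expand $n\Gamma_j(\hat P_n,P)$ as a double sum over the observations. Its diagonal part is at most $4B^2$. Its off-diagonal part has second moment at most $2(1+C_0)^2/d_j$, because the covariance matrix of $(\varphi_k)_{k\le d_j}$ under $P$ has operator norm at most $1+C_0$. Since $\sum_jd_j^{-1/2}<\infty$,
$$
\mathbb E_P\sup_j\,n\Gamma_j(\hat P_n,P)\le C. \tag{11}
$$
So $\sqrt n\,\gamma(\hat P_n,P)$ is uniformly bounded in probability, and $\sqrt n\,q_{n,\alpha}$ is bounded. Consistency follows from (10) and the triangle inequality.

It remains to check the Donsker property in Theorem 3(ii). The first $J$ balls form a bounded finite-dimensional class. By (11), the expected supremum of the empirical process over the other balls is at most $C\sqrt{t_J}$, uniformly in $n$. As $t_J\to0$, the union is Donsker. ∎

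### Proof of Theorem 5(i)

The central limit theorem, applied to each $g\in\mathcal G$, gives $\liminf_n\sqrt n\,q_{n,\alpha}\ge\sigma z_{1-\alpha/2}$. By Markov's inequality, $\sqrt n\,q_{n,\alpha}$ is bounded. Thus $\sigma<\infty$ and $\rho_n=O(n^{-1/2})$. If $\kappa(\mathcal G)<z_{1-\alpha/2}$, the margin of $T_{\mathcal G,\alpha}$ is eventually bounded below by a positive constant, and Theorem 2(i) applies. ∎

### Proofs of Theorems 5(ii) and 6

Let $\bar\Phi$ be the standard normal survival function. For Theorem 6, we may take $\omega_n$ to be regular. For Theorem 5(ii), put $\omega_n\equiv\kappa$, and let $T_n$ be the test of Theorem 2(ii) with $w_n=w_n^*$ and level $\alpha'<\alpha-2\bar\Phi(\kappa)$. In both cases write
$$\omega=\lim_n\omega_n,\qquad c_m=\omega_m/\sqrt m,\qquad \bar c_n=c_n\{1-1/(8n)\}.$$

**The class.** Fix a small $b\in(0,1)$. For each $m$, choose a finite measurable partition $\mathcal A_m$ of the sample space, and a permutation invariant union $R_m$ of $m$-fold products of its cells, such that
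$$
\max_{A\in\mathcal A_m}P_0(A)\le b4^{-m},\qquad P_0^{\otimes m}\big(R_m\,\triangle\,\{T_m=1\}\big)\le e^{-m^2}.
$$
To do so, approximate $\{T_m=1\}$ within $e^{-m^2}/m!$ by a finite union of rectangles. Take the union of its coordinate permutations. Then refine the partition generated by the sides, using nonatomicity.

Let $\mathcal G_m$ consist of the functions $c_m\mathbf 1_U$, where $U=A_1\cup\dots\cup A_m$ for cells with $A_1\times\dots\times A_m\subset R_m$. Put
$$\mathcal G=\{\varphi_1\}\cup\bigcup_m\mathcal G_m .$$
This class is countable and uniformly bounded, and $\sigma=1$ if $b$ is small. Write $\hat\gamma_m=\gamma_{\mathcal G_m}(\hat P_n,P_0)$. For large $n$,
$$
(X_1,\dots,X_n)\in R_n\quad\Longrightarrow\quad\hat\gamma\ge c_n(1-n4^{-n})>\bar c_n. \tag{12}
$$

**Behavior under $P_0$.** We consider three ranges of $m$.

For $m>n$, regularity gives $\hat\gamma_m\le c_{n+1}\le c_n\{n/(n+1)\}^{1/4}\le\bar c_n$.

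For $3\log n\le m\le n$, let $E_n$ be the event that no two observations share a cell of any of these partitions. Then $P_0(E_n^c)\le2n^{-2}$. On $E_n$ we have $\hat P_n(U)\le m/n$, while $P_0(U)\le n^{-2}$. Hence
$$\hat\gamma_m\le c_mm/n\le c_n\sqrt{m/n},$$
which is at most $\bar c_n$ when $m<n$. When $m=n$, the equality $\hat P_n(U)=1$ on $E_n$ forces the sample to lie in $R_n$. So $\hat\gamma_n\le\bar c_n$ on $E_n\setminus R_n$.

For $m<3\log n$, put $Y_n=\max_{m<3\log n}\sqrt n\,\hat\gamma_m$. We have
$$\sqrt n\,\hat\gamma_m\le\omega_m\sqrt m\,\max_{A\in\mathcal A_m}\big|\sqrt n(\hat P_n-P_0)(A)\big| .$$
The fourth moment of $\sqrt n(\hat P_n-P_0)(A)$ is at most $P_0(A)/n+3P_0(A)^2$. Since $\omega_m^4\le\omega_1^4m$,
$$
\mathbb E_{P_0}Y_n^4\le\omega_1^4\sum_{m<3\log n}m^3\big(n^{-1}+3b4^{-m}\big)\le Cb\,\omega_1^4+o(1).
$$

Combining the three ranges with the contribution of $\varphi_1$ gives $\sqrt n\,\mathbb E_{P_0}\hat\gamma\le\omega_n+O(1)$ and
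$$
\limsup_{n\to\infty}P_0(\hat\gamma>\bar c_n)\le\limsup_{n\to\infty}\mathbb E_{P_0}T_n+2\bar\Phi(\omega)+Cb(\omega_1/\omega)^4 .
$$
In Theorem 6 the right side is zero. In Theorem 5(ii) it is less than $\alpha$ when $b$ is small. In both cases $q_{n,\alpha}\le\bar c_n$ eventually. In Theorem 5(ii), this also gives $\kappa(\mathcal G)\le\kappa$, since $\alpha\le1/2$.

**Power.** By (12), $T_{\mathcal G,\alpha}$ eventually rejects on all of $R_n$. If $\chi^2(P,P_0)\le A$, the Cauchy–Schwarz inequality gives
$$
P^{\otimes n}\big(\{T_n=1\}\setminus R_n\big)\le(1+A)^{n/2}e^{-n^2/2}\to0 .
$$
This proves Theorem 6. With Lemma 1(b) and the consistency of $T_n$, it also proves Theorem 5(ii). ∎

## References

Balasubramanian, K., Li, T. and Yuan, M. (2017). On the optimality of kernel-embedding based goodness-of-fit tests. arXiv:1709.08148.

Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik* 12.

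Castillo, I. and Nickl, R. (2014). On the Bernstein–von Mises phenomenon for nonparametric Bayes procedures. *Annals of Statistics* 42.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23.

Ermakov, M. (2021). On uniform consistency of nonparametric tests I. *Journal of Mathematical Sciences* 258.

Hagrass, O., Sriperumbudur, B. and Balasubramanian, K. (2024). Minimax optimal goodness-of-fit testing with kernel Stein discrepancy. arXiv:2404.08278.

Hagrass, O., Sriperumbudur, B. and Li, B. (2024a). Spectral regularized kernel goodness-of-fit tests. arXiv:2308.04561.

Hagrass, O., Sriperumbudur, B. and Li, B. (2024b). Spectral regularized kernel two-sample tests. arXiv:2212.09201.

Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications* 31.

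Janssen, A. (2000). Global power functions of goodness of fit tests. *Annals of Statistics* 28.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Li, T. and Yuan, M. (2019). On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. arXiv:1909.03302.

Liang, T. (2019). Estimating certain integral probability metric (IPM) is as hard as estimating under the IPM. arXiv:1911.00730.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

## Appendix

### Proof of Lemma 1

(a) We have $\|u\|_K\le\lambda_D^{-1/2}\|u\|_2$, which settles the case $\theta=0$. For $\theta>0$, take $f_R=u$ if $R\ge\|u\|_K$, and $f_R=0$ otherwise. This works when $\|u\|_2^\theta\|u\|_K\le M^\theta$. That inequality follows from $\|u\|_2^{\theta+1}\le M^\theta\lambda_D^{1/2}$, which holds for small $c_0$.

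(b) For $\theta=0$, the tail sum is at most $\lambda_DM^2$. For $\theta>0$, its square root is at most $MR^{-1/\theta}+\lambda_D^{1/2}R$, and we take $R=D^{s\theta/(\theta+1)}$. The definition of $\mathcal F(\theta;M)$ also bounds $\|u\|_2$, and hence $|a_1|$. By the Cauchy–Schwarz inequality on dyadic blocks,
$$\|u\|_\infty\le B\sum_k|a_k|\le C+C\sum_{j\ge0}2^{j(1/2-\tau)}<\infty .\qquad∎$$

### Proof of Lemma 2

Let $N$ be a Poisson process with intensity $nP$. We compare $n\hat P_n$ with $N$, and then $N$ with $N_n+nu$.

**Poissonization.** Put
$$R=\mathbb E_P\|n\hat P_n\|,\qquad S_j=\sum_{i\le j}(\delta_{X_i}-P),\qquad h_j=\mathbb Ef(nP+S_j).$$
Then $\|nP\|\le R$, and $\mathbb E\|S_j\|\le\mathbb E\|S_n\|\le2R$ for $j\le n$. For $1\le j\le k$, independence and exchangeability give $S_j\preceq S_k\preceq(k/j)S_j$. Therefore
$$
0\le h_k-h_j\le\frac{k-j}j\,\mathbb E\|S_j\| .
$$
It follows that $|h_j-h_n|\le4R|j-n|/n$ for $j\ge n/2$. The same bound holds for $j<n/2$, because then $|h_j-h_n|\le\mathbb E\|S_n-S_j\|\le2R$.

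Write $N=JP+S_J$, where $J$ is an independent Poisson variable with mean $n$. Since $\mathbb E|J-n|\le\sqrt n$,
$$
\big|\mathbb Ef(N)-\mathbb E_Pf(n\hat P_n)\big|\le\sqrt n\,\|P\|+\mathbb E|h_J-h_n|\le5R/\sqrt n. \tag{13}
$$
Taking $f=\|\cdot\|$ and using $n\ge100$ gives $R/2\le\mathbb E\|N\|\le2R$. For $P=P_0$, this proves $\mathbb E\|N_n\|\le2n\rho_n$.

**Change of intensity.** The intensity $nP$ lies between $(1-\epsilon)nP_0$ and $(1+\epsilon)nP_0$. Increasing the intensity of a centered Poisson process adds an independent centered term. With (2), this gives
$$
(1-\epsilon)N_n\preceq N_{(1-\epsilon)n}\preceq N-nP\preceq N_{(1+\epsilon)n}\preceq(1+\epsilon)N_n .
$$
As vectors, $nP=nu$. Hence
$$
\big|\mathbb Ef(N)-\mathbb Ef(N_n+nu)\big|\le\epsilon\,\mathbb E\|N_n\|\le2\epsilon n\rho_n. \tag{14}
$$
In particular, $R\le2\mathbb E\|N\|\le6n\rho_n+2\|nu\|$. Adding (13) and (14) proves the lemma. ∎

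### Proof of Lemma 3

We use three standard results. Throughout, $Z$ and $Z'$ are standard Gaussian vectors in $\mathbb R^D$, independent of each other and of the Poisson processes.

- *Mecke's formula* (Last and Penrose, 2017, Theorem 4.1). For integrable $\psi$,
$$\mathbb E\int\psi(x,N_m)\,N_m(dx)=m\int\mathbb E\psi(x,N_m+\delta_x)\,P_0(dx).$$
- *The Maurey–Pisier inequality* (Pisier, 1986, Theorem 2.2). If $H$ is a $C^1$ vector-valued map and both sides are integrable, then
$$H(Z)-\mathbb EH(Z)\preceq\tfrac\pi2\,\nabla H(Z)Z'.$$
- *The matrix Chernoff bound* (Tropp, 2012, Theorem 1.1). Let $\Sigma$ be a sum of independent positive semidefinite $D\times D$ matrices, each of operator norm at most $b^2$, with $\|\mathbb E\Sigma\|_{\rm op}\le\mu$. Then
$$\Pr(\|\Sigma\|_{\rm op}\ge x)\le D\exp[\{(e-1)\mu-x\}/b^2].$$
By binomial approximation, this also holds for a sum over a Poisson process.

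The plan is to bound a supremum over a family of Gaussian series in terms of itself. Put $b^2=B^2D/(100m)\le1$. Let $\mathcal S$ be the set of measurable $\mathbb R^D$-valued maps $h$ satisfying
$$
\sup_x|h(x)|\le b,\qquad\Big\|m\int hh^\top dP_0\Big\|_{\rm op}\le\frac1{100}.
$$
This set is closed under multiplication by scalar functions bounded by one, and by constant matrices of operator norm at most one. Define
$$
\Lambda=\sup_{h\in\mathcal S}\mathbb EF\Big(\frac m3\langle Z,h\rangle\Big),\qquad\mathcal E=\sigma mDe^{-c/b^2},
$$
where $c>0$ is a small universal constant. Since $F$ is Lipschitz, $\Lambda<\infty$. We shall prove
$$
\Lambda\le\mathbb EF(N_m)+C\mathcal E. \tag{15}
$$

This implies the lemma. Indeed, $(\varphi_1,\dots,\varphi_D)/(10\sqrt m)$ belongs to $\mathcal S$. Conditioning $Z$ on its signs gives $t\xi\preceq t\sqrt{\pi/2}\,Z\preceq(\sqrt m/30)Z$.

**Step 1: a conditional expectation identity.** Fix $h\in\mathcal S$. We observe linear statistics of $N_m$ through Gaussian noise, a device familiar from stochastic localization (Eldan, 2013). Put
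$$
Y=\int h\,d(N_m-mP_0),\qquad W=Y+Z,\qquad \ell_z(x)=e^{\langle z,h(x)\rangle-|h(x)|^2/2}.
$$
Adding a point at $x$ shifts $W$ by $h(x)$. For $g\in\mathcal G$ and bounded measurable $\psi$, Mecke's formula and a Gaussian change of variables give
$$
\mathbb E\Big[\psi(W)\int g\,dN_m\Big]=m\int g(x)\,\mathbb E\psi(W+h(x))\,P_0(dx)=\mathbb E\Big[\psi(W)\,m\int g\,\ell_Z\,dP_0\Big].
$$
Since $\int g\,dP_0=0$, this says that $\mathbb E(N_m\mid W)=\mathbb E\{m(\ell_Z-1)\mid W\}$ as vectors.

Let $H(z)=m(1+\langle z,h\rangle-\ell_z)$. Then
$$
m\langle W,h\rangle=\mathbb E\big\{N_m+H(Z)+m\langle Y,h\rangle\ \big|\ W\big\}.
$$
Since $Z=\mathbb E(W\mid Z)$, Jensen's inequality and convexity yield
$$
\mathbb EF\Big(\frac m3\langle Z,h\rangle\Big)\le\mathbb EF\Big(\frac m3\langle W,h\rangle\Big)\le\frac13\Big\{\mathbb EF(N_m)+\mathbb EF(H(Z))+\mathbb EF(m\langle Y,h\rangle)\Big\}. \tag{16}
$$
We now show that each of the last two expectations is at most $\Lambda+C\mathcal E$.

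**Step 2: the term $H(Z)$.** We have $\mathbb EH(Z)=0$. By the Maurey–Pisier inequality,
$$
H(Z)\preceq\frac m3\langle Z',\chi h\rangle,\qquad\text{where }\chi=\frac{3\pi}2(1-\ell_Z).
$$
Given $Z$, the map $\chi\mathbf 1\{|\chi|\le1\}h$ belongs to $\mathcal S$. For each $x$, the variable $\log\ell_Z(x)$ is normal with mean $-|h(x)|^2/2$ and variance $|h(x)|^2\le b^2$. Hence
$$\mathbb E\big[\chi(x)^2\mathbf 1\{|\chi(x)|>1\}\big]\le Ce^{-2c/b^2}.$$
Using $\|v\|\le\sigma\|v\|_2$ for the truncated part, we obtain
$$
\mathbb EF(H(Z))\le\Lambda+\frac{\sigma m}3\,\mathbb E\big\|\chi\mathbf 1\{|\chi|>1\}\langle Z',h\rangle\big\|_2\le\Lambda+C\mathcal E .
$$

**Step 3: the term $m\langle Y,h\rangle$.** Let $Y'$ be an independent copy of $Y$, so that $Y\preceq Y-Y'$. The difference has the law of $\sum_i\epsilon_ih(x_i)$, where $(x_i)$ is a Poisson process with intensity $2mP_0$ and the $\epsilon_i$ are independent uniform signs. Replacing the signs by Gaussian variables gives
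$$Y\preceq\sqrt{\pi/2}\,\Sigma^{1/2}Z',\qquad\text{where }\Sigma=\sum_ih(x_i)h(x_i)^\top .$$
Therefore
$$
m\langle Y,h\rangle\preceq\frac m3\langle Z',Ah\rangle,\qquad\text{where }A=(9\pi\Sigma/2)^{1/2}.
$$
We have $\|\mathbb E\Sigma\|_{\rm op}\le1/50$ and $(e-1)/50<2/(9\pi)$. The matrix Chernoff bound gives $\Pr(\|A\|_{\rm op}>1)\le De^{-2c/b^2}$. Also $\mathbb E\|A\|_{\rm op}^2\le C\,\mathbb E\operatorname{tr}\Sigma\le CD$.

When $\|A\|_{\rm op}\le1$, the map $Ah$ belongs to $\mathcal S$. Otherwise we use $F(y)\le F(0)+\|y\|\le\Lambda+\|y\|$. By the Cauchy–Schwarz inequality,
$$
\mathbb EF(m\langle Y,h\rangle)\le\Lambda+\frac{\sigma mb}3\,\mathbb E\big[\|A\|_{\rm op}\mathbf 1\{\|A\|_{\rm op}>1\}\big]\le\Lambda+C\mathcal E .
$$

**Step 4: conclusion.** Substitute both bounds into (16) and take the supremum over $h\in\mathcal S$. This gives
$$\Lambda\le\tfrac13\mathbb EF(N_m)+\tfrac23\Lambda+C\mathcal E .$$
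Since $\Lambda$ is finite, (15) follows. ∎
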